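# BAND-LIMITED AND SUPERSMOOTH CONDITIONAL DENSITIES: THE MINIMAX RISK FOR EVERY DESIGN, FROM DIRECT OR NOISY DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the conditional density of $Y$ given $X\in\mathbb R^d$ from $n$ observations of $(X,Y+\varepsilon)$, where the noise has a known distribution and may be zero. The law of $X$ is unknown and arbitrary. The dependence on $x$ is band-limited or, more generally, entire of finite order, with no decay at infinity. We prove that the minimax integrated risk is of order $\sum_j\lambda_j r(n\lambda_j)$, with constants independent of the design, the bandwidth and $n$. Here $r$ is the rate without covariate, and the $\lambda_j$ are the eigenvalues, under the design, of the sinc kernel or of its supersmooth analogue. The lower bound requires a regularity condition on the noise, and that the Fourier envelope of the noise or of the signal decays at most exponentially. A ridge estimator attains the rate with no stability condition, which answers a question of Comte and Lacour on the sinc basis. We also treat regression and model selection. For $d=1$, we give a geometric formula, valid up to constants for every measure, for the effective dimension of these kernels.

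**Key words and phrases.** Conditional density. Deconvolution. Effective dimension. Gaussian kernel. Minimax risk. Non compact support. Sinc basis.

**AMS 2020 Classification.** 62G07-62G08-62C20.

## 1. Introduction

We consider a covariate $X\in\mathbb R^d$ with law $\mu$, and a real response $Y$ with conditional density $\pi(x,y)$. We want to estimate $\pi$ from $n$ independent copies of $(X,Z)$, where $Z=Y+\varepsilon$. Direct observation corresponds to $\varepsilon=0$. On a non compact domain, the density of $X$ cannot be bounded from below, and the attainable accuracy depends on $\mu$. Our aim is to determine this dependence, for every $\mu$, when $\pi$ is band-limited or supersmooth in $x$.

**1.1. Bibliographical elements.** Minimax results for a compactly supported covariate are given by Efromovich (2007) and Brunel et al. (2007). See Bilodeau et al. (2023) and Norets and Stenborg Petterson (2026) for other losses.

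Our starting point is Comte and Lacour (2023), who follow Comte and Genon-Catalot (2020) and use Laguerre and Hermite bases for non compact variables. They bound an empirical risk, for direct and noisy data. Their lower bound concerns direct data and requires a bound on the inverse of a Gram matrix. A similar stability condition restricts their collection of models. They leave two questions open: whether the sinc basis, which is the usual one in deconvolution, can serve in the regression direction, and how to handle several covariates.

**1.2. About the sinc basis on a non compact domain.** A sinc space has infinite dimension, so ordinary least squares interpolate the data. Kernel ridge regression avoids this problem, and its risk is expressed through the effective dimension (Zhang, 2005; Caponnetto and De Vito, 2007; Blanchard and Mücke, 2020). The closest result to ours is due to Pathak et al. (2024), who characterize the minimax risk over an ellipsoid for any design. For the sinc kernel, this theory requires a bound on the energy $\int g^2(x)dx$ of the target. Finite energy is also assumed by Csáji and Horváth (2022, 2026), together with a known design.

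Conditional densities typically have infinite energy. For instance, if $Y=g(X)+U$ with $U$ independent of $X$, then $\int\pi^2(x,y)dy$ does not depend on $x$. What is available is a uniform bound, since conditional characteristic functions have modulus at most one. The two constraints lead to different risks. For unit bandwidth and a uniform design on $[0,n]$, the regression risk is $O(1/n)$ over an energy ball, whereas it stays bounded away from zero over a uniform ball (see Theorem 1 and Proposition 3).

**1.3. Conditional density as a problem with a discrete covariate.** Let $\lambda_j$ be the eigenvalues in $\mathbb L^2(\mu)$ of the kernel associated with the regularity in $x$. They sum to one. Let $r(n)$ be the rate in the absence of a covariate. Under Assumptions **A1**–**A3** below, our main result is

$$\inf_{\widehat\pi}\ \sup_{\pi}\ \mathbb E\|\widehat\pi-\pi\|_\mu^2\ \asymp\ \sum_j\lambda_j\,r(n\lambda_j).$$

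Thus the risk is what one would expect from a discrete covariate taking its $j$-th value with probability $\lambda_j$. The measure $\mu$ may have atoms, lie on a curve or have no moments, and the constants do not depend on it. The family of kernels includes the sinc and the Gaussian kernels.

Such a formula is classical for a hyperrectangle in an orthogonal basis (Donoho et al., 1990). Our classes are defined by uniform bounds and have no such structure in $\mathbb L^2(\mu)$. We replace it with two facts. First, the posterior variance of a Gaussian process provides a window that turns every function of the class into one of finite energy, at a cost proportional to the effective dimension. Second, a dilation of the kernel changes this dimension by a factor bounded independently of $\mu$. In comparison, the bounds of van der Vaart and van Zanten (2011) for Gaussian process regression concern a compact domain and are not specific to the design.

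**1.4. Computing the effective dimension.** The eigenvalues of these kernels have been studied for intervals and regular weights (Widom, 1963, 1964; Landau and Widom, 1980). For general measures, criteria of the type of Luecking (1987) and Rochberg (1987) describe their summability through the masses of unit cells. These masses do not determine the order of the effective dimension. After exchanging time and frequency, the same quantity appears as the statistical dimension of Avron et al. (2019), who bound it for several families of measures.

For $d=1$, we show that it is equivalent, for every measure, to the value of an explicit problem of node placement. To our knowledge, both this equivalence and the minimax formula are new.

**1.5. Content of the paper.** Section 2 introduces the kernels and the regularity classes. Section 3 treats regression, and Section 4 treats the conditional density. Section 5 computes the effective dimension and derives rates. Section 6 deals with model selection, and Section 7 lists the limits of the results. Proofs are in Section 8.

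## 2. Model and assumptions

**2.1. Notation.** We set $\|T\|_\mu^2=\iint T^2(x,y)\mu(dx)dy$, and use the same symbol for the norm of $\mathbb L^2(\mu)$. We write $T^*(x,u)=\int e^{iuy}T(x,y)dy$ and $f_\varepsilon^*(u)=\mathbb Ee^{iu\varepsilon}$. The adjoint of an operator $J$ is $J^\dagger$, and $\|J\|_F$ is its Hilbert–Schmidt norm. For $\mathbf m\in(0,\infty)^d$, the product $\mathbf mx$ is taken coordinatewise.

We fix $p\in[1,\infty)$ and let $q\in(1,\infty]$ be the conjugate exponent. We put $|v|_p^p=\sum_l|v_l|^p$. Unless stated otherwise, the positive constants $c$, $C$ and those implied by $\asymp$ depend only on $d$ and $p$.

**2.2. Kernels.** Let $S$ be the probability density on $\mathbb R^d$ proportional to $\exp(-\sum_l|\xi_l|^q)$. For $q=\infty$, this means the uniform density on $[-1,1]^d$. Define

$$K_{\mathbf m}(x)=\int e^{i(\mathbf mx)\cdot\xi}S(\xi)d\xi,$$

and let $\mathcal H_{\mathbf m}$ be the associated reproducing kernel Hilbert space. The two main examples are:

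- $p=1$, the sinc kernel $K_{\mathbf m}(x)=\prod_l\sin(m_lx_l)/(m_lx_l)$;
- $p=2$, the Gaussian kernel $K_{\mathbf m}(x)=\exp(-|\mathbf mx|_2^2/4)$.

Let $(\lambda_j)$ be the eigenvalues of the integral operator with kernel $K_{\mathbf m}(x-x')$ on $\mathbb L^2(\mu)$. Then $\sum_j\lambda_j=1$, and the effective dimension is

$$D_{\mathbf m}(t)=\sum_j\frac{t\lambda_j}{1+t\lambda_j},\qquad t\ge0.$$

**Lemma 1.** *For $\kappa\ge1$, there is a constant $C(\kappa,d,p)$ such that, for every $\mu$ and $t$,*

$$D_{\mathbf m'}(t)\le C(\kappa,d,p)\,D_{\mathbf m}(t)\quad\text{whenever}\quad\mathbf m/\kappa\le\mathbf m'\le\kappa\mathbf m.$$

**2.3. Regularity classes.** Let $\mathcal B_p(\mathbf m)$ be the set of entire functions $g$ on $\mathbb C^d$ such that

$$|g(x+iv)|\le\exp(|\mathbf mv|_p^p),\qquad x,v\in\mathbb R^d.$$

For $p=1$, these are the functions bounded by one on $\mathbb R^d$ whose spectrum lies in $\prod_l[-m_l,m_l]$. Regularity in $y$ is described by an envelope $a$.

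**Definition 1.** *The model $\mathcal S(\mathbf m,a)$ is the set of real functions $T$ such that $T^*(\cdot,u)\in a(u)\mathcal B_p(\mathbf m)$ for all $u$. We denote by $\Pi(\mathbf m,a)$ the set of conditional densities in this model.*

For example, take $d=1$, $p=2$ and $a(u)\ge e^{-u^2/4}$. Then $\Pi(m,a)$ contains all mixtures of linear regressions with standard Gaussian errors and slopes in $[-m,m]$.

**2.4. Direct and noisy cases.**

**Assumption A1.** *The triples $(X_i,Y_i,\varepsilon_i)$ are i.i.d., and $\varepsilon$ is independent of $(X,Y)$ with known law. There is an even positive function $b$, nonincreasing on $\mathbb R_+$, such that $b\le|f_\varepsilon^*|$.*

**Assumption A2.** *The function $a\ge0$ is even and nonincreasing on $\mathbb R_+$, with $a(3)\ge1$ and $a(0)+\int a\le L$.*

The last assumption is used only for the lower bound.

**Assumption A3.** *There is $\mathfrak c\ge1$ such that:*

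1. *$|f_\varepsilon^*|\le\mathfrak cb$, and $f_\varepsilon^*$ is $C^1$ on $[1,\infty)$ with $|(f_\varepsilon^*)'(u)|\le\mathfrak c\,b(u-1)$;*
2. *at least one function $w\in\{a,b\}$ satisfies $w(u)\le\mathfrak c\,w(u+1)$ for all $u\ge0$.*

Assumption **A3** holds with any envelope $a$ for direct data ($b=1$) and for Laplace, Gamma or Cauchy noise. It holds for Gaussian noise when $a$ has polynomial or exponential decay. No assumption is made on $\mu$.

## 3. Estimation procedure in the regression setting

**3.1. Definition of the estimator.** Given $(X_i,W_i)_{1\le i\le n}$ with $W_i\in\mathbb C$, and $\tau>0$, let $\widehat g_\tau$ minimize

$$\sum_{i=1}^n|W_i-f(X_i)|^2+\tau\|f\|^2_{\mathcal H_{18\mathbf m}}.$$

With $\mathbf K=(K_{18\mathbf m}(X_i-X_j))_{i,j}$ and $\mathbf k(x)=(K_{18\mathbf m}(x-X_i))_i$, we have

$$\widehat g_\tau(x)={}^t\mathbf k(x)(\mathbf K+\tau I)^{-1}\mathbf W.\tag{1}$$

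The factor 18 has not been optimized. For $p=1$, this is least squares over the whole sinc basis, penalized by $\tau$ times the sum of the squared coefficients.

**3.2. Bound on the risk.** The functions of $\mathcal B_p(\mathbf m)$ need not belong to $\mathcal H_{18\mathbf m}$. The next lemma provides a single window that brings all of them into this space.

**Lemma 2.** *For every $\mu$ and $t>0$, there is an entire function $h$, with $0\le h\le1$ on $\mathbb R^d$, such that*

$$t\int(1-h)d\mu=D_{\mathbf m}(t),\qquad\sup_{g\in\mathcal B_p(\mathbf m)}\|gh\|^2_{\mathcal H_{18\mathbf m}}\le CD_{\mathbf m}(t).$$

**Proposition 1.** *Let $(X_i,W_i)$ be i.i.d., with $\mathbb E(W|X)=g(X)$, $g\in\mathbb L^2(\mu)$ and $\mathbb E(|W-g(X)|^2|X)\le\sigma^2$. For $\tau\ge1$,*

$$\mathbb E\|\widehat g_\tau-g\|_\mu^2\le8\inf_{g_0\in\sigma\tau^{-1/2}\mathcal B_p(\mathbf m)}\|g-g_0\|_\mu^2+C\frac{\sigma^2}nD_{\mathbf m}(n/\tau).$$

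**3.3. Lower bound.** The last term has the optimal order for each design.

**Theorem 1.** *Let $W_i=g(X_i)+\sigma U_i$, where the $U_i$ are i.i.d. standard Gaussian and independent of the design. For every $\mu$, $\mathbf m$, $n\ge1$ and $\sigma\ge1$,*

$$\inf_{\widehat g}\ \sup_{g\in\mathcal B_p(\mathbf m),\ g\text{ real on }\mathbb R^d}\mathbb E\|\widehat g-g\|_\mu^2\ \asymp\ \frac{\sigma^2}nD_{\mathbf m}(n/\sigma^2).$$

*The upper bound is attained by (1) with $\tau=\sigma^2$.*

## 4. Conditional density from direct or noisy data

**4.1. Definition of the estimator and risk bound.** At frequency $u$, the variable $e^{iuZ}/f_\varepsilon^*(u)$ has regression function $\pi^*(\cdot,u)$. We therefore define $\widehat\pi_{\mathbf m,a}$ by Fourier inversion of

$$\widehat\pi_{\mathbf m,a}^{\,*}(x,u)={}^t\mathbf k(x)\big(\mathbf K+\tau(u)I\big)^{-1}\left(\frac{e^{iuZ_j}}{f_\varepsilon^*(u)}\right)_{1\le j\le n},\qquad\tau(u)=\frac{a^2(0)}{a^2(u)b^2(u)},\tag{2}$$

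with value zero when $a(u)=0$. Set

$$r(t)=\int\frac{a^2(u)\,du}{1+ta^2(u)b^2(u)},\qquad V_n(\mathbf m,a)=\sum_j\lambda_jr(n\lambda_j)=\int\frac{D_{\mathbf m}(na^2(u)b^2(u))}{nb^2(u)}du.\tag{3}$$

**Proposition 2.** *Under **A1** and **A2**, for every conditional density with $\|\pi\|_\mu<\infty$,*

$$\mathbb E\|\widehat\pi_{\mathbf m,a}-\pi\|_\mu^2\le8\inf_{T\in\mathcal S(\mathbf m,a)}\|\pi-T\|_\mu^2+CL^2V_n(\mathbf m,a).$$

The choice $p=1$, $a=\mathbf 1_{[-\ell,\ell]}$ uses sinc spaces in both directions. In that case,

$$V_n(\mathbf m,a)\le\frac{D_{\mathbf m}(n)}n\int_{-\ell}^{\ell}\frac{du}{b^2(u)}.$$

This is the counterpart of the variance term in Proposition 5 of Comte and Lacour (2023). Here it bounds the integrated risk, in any dimension and with no stability condition.

**4.2. Lower bound and main result.** Let

$$\mathcal R_n=\inf_{\widehat\pi}\sup_{\pi\in\Pi(\mathbf m,a)}\mathbb E\|\widehat\pi-\pi\|_\mu^2,$$

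where the estimators are allowed to depend on $\mu$.

**Theorem 2.** *Under **A1**–**A3**, there are constants $c_1,C_1>0$, depending only on $d,p,L,\mathfrak c$ and the law of $\varepsilon$, such that for every probability $\mu$ on $\mathbb R^d$, every $\mathbf m$ and every $n\ge1$,*

$$c_1\sum_j\lambda_jr(n\lambda_j)\le\mathcal R_n\le C_1\sum_j\lambda_jr(n\lambda_j).$$

*The upper bound is attained by (2), which does not use $\mu$.*

Taking a point mass for $\mu$ shows that $r(n)$ is the minimax rate without covariate.

**Remark.** The proofs also give Theorems 1 and 2 for a fixed design, with $\mu$ its empirical measure. Theorem 1 then holds for all $\sigma>0$.

## 5. Effective dimension and rates

**5.1. A geometric formula on the line.** Let $d=1$. For a finite family $A$ of real nodes, with repetitions allowed and counted in $|A|$, put

$$\psi_A(x)=\inf_{\rho>0}\ e^{(m\rho)^p}\prod_{x'\in A}\min\left(1,\frac{|x-x'|}\rho\right)\in[0,1].$$

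By Jensen's formula, a function of $\mathcal B_p(m)$ that vanishes on $A$ is bounded by $\psi_A$. This elementary bound determines the effective dimension.

**Theorem 3.** *For every probability $\mu$ on $\mathbb R$ and all $m,t>0$,*

$$D_m(t)\asymp\inf_A\left\{|A|+t\int\psi_A^2\,d\mu\right\},$$

*with constants depending only on $p$.*

In particular, for $\sigma=1$, the risk in Theorem 1 has the order of $\inf_A\{|A|/n+\int\psi_A^2d\mu\}$.

**Corollary 1.** *Let $d=m=1$, and let $\mu$ have density proportional to $e^{-|x|^\beta}$, $\beta>0$. As $t\to\infty$, with constants depending on $p$ and $\beta$,*

$$D_1(t)\asymp\begin{cases}(\log t)^{1/\beta+1/q}&\text{if }\beta\le p,\\ \log t/\log\log t&\text{if }\beta>p.\end{cases}$$

For instance, take direct data, $p=2$ and a Gaussian envelope $a$. By (3), $\mathcal R_n$ has the order of $\sqrt{\log n}\,D_1(n)/n$, which gives the following rates.

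| Design | Order of $\mathcal R_n$ |
|---|---|
| Laplace ($\beta=1$) | $(\log n)^2/n$ |
| Gaussian ($\beta=2$) | $(\log n)^{3/2}/n$ |
| $\beta>2$ | $(\log n)^{3/2}/(n\log\log n)$ |

**5.2. The curse of support in any dimension.** Let $\mathcal Q$ be a grid of boxes with side lengths $1/m_1,\dots,1/m_d$.

**Proposition 3.** *For every $\mu$ and $t$,*

$$c\sum_{Q\in\mathcal Q}\min\{t\mu(Q),1\}\le D_{\mathbf m}(t)\le C\sum_{Q\in\mathcal Q}\min\{t\mu(Q),\log^d(2+t\mu(Q))\}.$$

When the regularity in $y$ is finite, the logarithm disappears on integrating in (3).

**Corollary 2.** *Under **A1**–**A3**, let $a(u)$ and $b(u)$ be of orders $(1+|u|)^{-s-1/2}$ and $(1+|u|)^{-\alpha}$, with $s>1/2$ and $\alpha\ge0$. Put $\vartheta=2s/(2s+2\alpha+1)$. Then, with constants independent of $\mu$, $\mathbf m$ and $n$,*

$$\mathcal R_n\asymp\sum_{Q\in\mathcal Q}\mu(Q)\big(1+n\mu(Q)\big)^{-\vartheta}.$$

For fixed $\mu$ and $\mathbf m$, the univariate rate $n^{-\vartheta}$ is therefore preserved if and only if $\sum_Q\mu(Q)^{1-\vartheta}<\infty$.

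## 6. Adaptive estimator

We apply a standard hold-out rule to $2n$ observations. Let $\mathcal M$ be a finite collection of pairs $(\mathbf m,a)$. Each $a$ satisfies **A2** with the same $L$ and vanishes outside an interval $[-\ell_a,\ell_a]$.

Compute (2) on the first half of the sample, and project its value on the complex disc of radius $a(u)$. Call the resulting estimator $\bar\pi_{\mathbf m,a}$. On the second half, use the contrast of Comte and Lacour (2023),

$$\gamma_n(T)=\frac1n\sum_{i=n+1}^{2n}\left[\int T^2(X_i,y)dy-2\Phi_T(X_i,Z_i)\right],\qquad\Phi_T(x,z)=\frac1{2\pi}\int\frac{\overline{T^*(x,u)}\,e^{iuz}}{f_\varepsilon^*(u)}du.$$

Let $\widetilde\pi$ be the candidate that minimizes $\gamma_n(\bar\pi_{\mathbf m,a})+\mathrm{pen}(a)$, where

$$\mathrm{pen}(a)=K_0L^2\,\frac{\log(2|\mathcal M|/b(\ell_a))}{n\,b^2(\ell_a)}$$

and $K_0$ is a large enough numerical constant.

**Theorem 4.** *Under **A1**, if $\|\pi\|_\infty\le L$, then for every $\mu$,*

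$$\mathbb E\|\widetilde\pi-\pi\|_\mu^2\le C\min_{(\mathbf m,a)\in\mathcal M}\left\{\inf_{T\in\mathcal S(\mathbf m,a)}\|\pi-T\|_\mu^2+L^2V_n(\mathbf m,a)+\mathrm{pen}(a)\right\}.$$

Consider the setting of Corollary 2 with envelopes $a_s=L_0(1+|u|)^{-s-1/2}$, where $L_0$ is known and $s$ lies in a given compact interval of $(1/2,\infty)$. Take bandwidths with dyadic coordinates in $[1/n,2n]$, and a grid of values of $s$ with mesh $1/\log n$. Truncate $a_s$ at $3n^{1/(2s+2\alpha+1)}$.

Round the true $\mathbf m$ upwards and the true $s$ downwards. By Lemma 1, this increases $V_n$ by at most a constant factor. The truncation bias and the penalty are $O(r(n))$, and $r(n)\le V_n$ because $\lambda_j\le1$. Hence $\widetilde\pi$ attains the minimax order for every design, simultaneously for these $s$ and all $\mathbf m\in[1/n,n]^d$.

## 7. Concluding remarks

The sinc basis can be used in the regression direction, with any number of covariates and any design. The dimension of the projection space is replaced by $D_{\mathbf m}$, and the lower bounds show that no estimator does better on the classes of Definition 1.

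Some cases remain outside our results. For finite regularity in $x$, or analyticity in a strip only, Proposition 2 gives an upper bound, but we do not claim that it is optimal for each design. The lower bound of Theorem 2 excludes the case where both $a$ and $b$ decay faster than exponentially. Finally, the geometric formula of Theorem 3 is proved only for $d=1$.

## 8. Proofs

**8.1. Preliminaries.** Since $\mu$ is arbitrary, we may replace $X$ by $\mathbf mX$ and assume that $\mathbf m=(1,\dots,1)$.

Let $\nu$ be a finite measure and let $\Sigma\ge0$ be integrable. Denote by $\mathsf T_\Sigma$ the operator on $\mathbb L^2(\nu)$ with kernel $\int e^{i(x-x')\cdot\xi}\Sigma(\xi)d\xi$, and put

$$D(\Sigma,\nu)=\mathrm{Tr}[\mathsf T_\Sigma(I+\mathsf T_\Sigma)^{-1}].$$

Thus $D_{\mathbf m}(t)=D(S,t\mu)$. We abbreviate $D(S,\nu)$ to $D$, and set $S_\kappa=\kappa^{-d}S(\cdot/\kappa)$. If $\Sigma\le C\Sigma'$ with $C\ge1$, then $\mathsf T_\Sigma\le C\mathsf T_{\Sigma'}$. Comparing eigenvalues gives

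$$D(\Sigma,\nu)\le C\,D(\Sigma',\nu).\tag{4}$$

For $z\in\mathbb C^d$, let $e_z(\xi)=\sqrt{S(\xi)}e^{-i\bar z\cdot\xi}$. The elements of $\mathcal H_{\mathbf m}$ are the entire functions $f_\phi(z)=\langle\phi,e_z\rangle$, $\phi\in\mathbb L^2(\mathbb R^d)$, and the norm of $f_\phi$ is at most $\|\phi\|$. Let $J\phi$ be $f_\phi$ viewed in $\mathbb L^2(\nu)$. Then

$$JJ^\dagger=\mathsf T_S,\qquad J^\dagger J=\int\langle\cdot,e_x\rangle e_x\,\nu(dx).$$

The operator $B=J^\dagger J(I+J^\dagger J)^{-1}$ satisfies $0\le B\le I$ and $\mathrm{Tr}B=D$.

For any bounded operator $J$, completing the square gives

$$\langle(I+JJ^\dagger)^{-1}F,F\rangle=\min_\phi\{\|\phi\|^2+\|F-J\phi\|^2\}.\tag{5}$$

Apply this to the images under $J$ of an orthonormal basis, and sum. We obtain

$$D=\min_R\{\|R\|_F^2+\|J(I-R)\|_F^2\}=\min_R\left\{\|R\|_F^2+\int\|(I-R^\dagger)e_x\|^2\nu(dx)\right\},\tag{6}$$

with minimum at $R=B$. In particular, $\mathbb ED(S,\nu)\le D(S,\mathbb E\nu)$ when $\nu$ is random.

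Put $M(v)=\|e_{x+iv}\|^2=\int S(\xi)e^{-2v\cdot\xi}d\xi$. By Young's inequality and the symmetry of $S$,

$$\sup_\xi S(\xi)e^{-2v\cdot\xi}\le Ce^{|2v|_p^p},\qquad1\le M(v)=M(-v)\le Ce^{|4v|_p^p}.\tag{7}$$

For $q<\infty$, we also need a grid on $\mathbb R$. Let $\iota(w)=\mathrm{sign}(w)|w|^{q/2}$. For $k\in\mathbb Z$, define $\eta_k$ by $\iota(\eta_k)=k$, and put $\delta_k=\eta_{k+1}-\eta_k$. The functions

$$G_1(w,\eta)=|2w-\eta|^q+|\eta|^q-2|w|^q,\qquad G_2(w,\eta)=|w|^q-|\eta|^q-q\,\mathrm{sign}(\eta)|\eta|^{q-1}(w-\eta)$$

satisfy

$$G_1(w,\eta)\asymp G_2(w,\eta)\asymp(\iota(w)-\iota(\eta))^2.\tag{8}$$

Indeed, the three expressions are continuous, homogeneous of degree $q$, and positive off the diagonal. Near the two diagonal points of the unit circle, each is of order $(w-\eta)^2$. Compactness of the circle gives (8).

**8.2. Proof of Lemma 1.** Let $S'=S_{2^{1/p}}$. It suffices to prove that $D(S',\nu)\le CD(S,\nu)$ for every $\nu$. Indeed, this inequality can be iterated by rescaling $\nu$. Moreover, the spectral density of $K_{\mathbf m'}$ is at most $\kappa^{2d}S_\kappa$, and we may enlarge $\kappa$ to a power of $2^{1/p}$. Then (4) concludes.

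We first construct points $\eta_k$, weights $\alpha_k\ge0$ with $\sum_k\alpha_k\le C$, and a partition $(E_k)$ of the support of $S'$, such that:

- (a) $\overline S:=\sum_k\alpha_kS(\cdot-\eta_k)\le CS'$ almost everywhere;
- (b) $\underline S:=\sum_k\alpha_kS(\cdot-\eta_k)\mathbf 1_{E_k}\ge cS'$;
- (c) $\sum_k\mathbf 1_{E_k-\eta_k}\le C$.

These properties are preserved by tensor products, so let $d=1$. For $q=\infty$, take the points $\pm1$, the weights $1/2$, and the two halves of $[-2,2]$.

For $q<\infty$, take the grid above, $\alpha_k=e^{-k^2}$ and $E_k=[2\eta_k,2\eta_{k+1})$. Since $S'(\xi)$ is proportional to $e^{-2|\xi/2|^q}$, the ratio $\alpha_kS(\xi-\eta_k)/S'(\xi)$ is a fixed multiple of $e^{-G_1(\xi/2,\eta_k)}$. Hence (8) gives (a) and (b). Moreover, $E_k-\eta_k=[\eta_k,\eta_k+2\delta_k)$, and $\delta_{k+1}/\delta_k\to1$ as $|k|\to\infty$. Thus $E_k-\eta_k\subset[\eta_k,\eta_{k+k_0})$ for a fixed $k_0$, which gives (c).

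On the Hilbert sum of copies of $\mathbb L^2(\mathbb R^d)$ indexed by $k$, define

$$\mathbf J(\phi_k)_k=\sum_k\sqrt{\alpha_k}\,e^{i\eta_k\cdot x}J\phi_k,\qquad\mathbf B(\phi_k)_k=(B\phi_k)_k,\qquad\mathbf P(\phi_k)_k=(\mathbf 1_{E_k-\eta_k}\phi_k)_k.$$

Then $\mathbf{JJ}^\dagger=\mathsf T_{\overline S}$ and $\mathbf{JPJ}^\dagger=\mathsf T_{\underline S}$. By (b) and (a),

$$\mathsf T_{S'}\le C\,\mathbf{JPJ}^\dagger,\qquad(I+\mathsf T_{S'})^{-1}\le C(I+\mathbf{JJ}^\dagger)^{-1}.$$

Let $\mathbf u$ run through an orthonormal basis, and apply (5) to $F=\mathbf{JPu}$ with the trial vector $\mathbf{BPu}$. This yields

$$D(S',\nu)\le C\,\mathrm{Tr}[\mathbf{PJ}^\dagger(I+\mathbf{JJ}^\dagger)^{-1}\mathbf{JP}]\le C\big(\|\mathbf{BP}\|_F^2+\|\mathbf J(I-\mathbf B)\|_F^2\big).$$

By (c), $\|\mathbf{BP}\|_F^2\le C\|B\|_F^2$. Also, $\|\mathbf J(I-\mathbf B)\|_F^2=\sum_k\alpha_k\|J(I-B)\|_F^2$. By (6), both terms are at most $CD$. □

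**8.3. Proof of Lemma 2.** Take $\nu=t\mu$. Let $(\phi_j)$ be orthonormal eigenvectors of $B$ associated with its nonzero eigenvalues $\omega_j$, and write $f_j=f_{\phi_j}$. Define

$$h(z)=\sum_j\omega_jf_j(z)\overline{f_j(\bar z)}.$$

The series converges locally uniformly, so $h$ is entire. For real $x$, we have $h(x)=\langle Be_x,e_x\rangle\in[0,1]$. Consequently,

$$\int(1-h)d\nu=\mathrm{Tr}[(I-B)J^\dagger J]=D.\tag{9}$$

The Cauchy–Schwarz and Bessel inequalities give $|h(x+iv)|\le M(v)$. By Plancherel's formula,

$$\int|f_j(x+iv)|^2dx=(2\pi)^d\int|\phi_j(\xi)|^2S(\xi)e^{-2v\cdot\xi}d\xi.\tag{10}$$

Together with (7) and $\sum_j\omega_j=D$, this gives

$$\int|h(x+iv)|dx\le CDe^{|2v|_p^p}.\tag{11}$$

This use of the trace goes back to Landau (1967).

Let $F=gh$ with $g\in\mathcal B_p(\mathbf m)$. Since $2+2^p+4^p\le8^p$, we get

$$\int|F(x+iv)|^2dx\le CDe^{|8v|_p^p}.$$

By Lemma 5 of the Appendix, $F(z)=\int e^{iz\cdot\xi}\check F(\xi)d\xi$, where $\int|\check F(\xi)|^2e^{-2v\cdot\xi}d\xi\le CDe^{|8v|_p^p}$. Multiply this inequality by $e^{-|9v|_p^p}$ and integrate in $v$:

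$$\int|\check F(\xi)|^2\prod_{l=1}^d\Lambda(\xi_l)\,d\xi\le CD,\qquad\Lambda(w)=\int_{\mathbb R}e^{-2vw-|9v|^p}dv\ge\Lambda(0)>0.$$

For $p=1$, $\Lambda(w)$ is infinite when $|w|\ge9/2$. For $p>1$ and $\rho=|w|/18\ge1$, restrict the integral to $vw<0$ and $9|v|\in[\rho^{q-1}/2,\rho^{q-1}]$. The exponent is then at least $\rho^q$, so $\Lambda(w)\ge ce^{\rho^q}$.

In both cases, $\prod_l\Lambda(\xi_l)\ge c/S_{18}(\xi)$. Therefore $\|F\|^2_{\mathcal H_{18\mathbf m}}=\int|\check F|^2/S_{18}\le CD$. □

**8.4. Proofs of Propositions 1 and 2.** Condition on the design. Put $\nu=\tau^{-1}\sum_i\delta_{X_i}$ and $H=\mathbf K(\mathbf K+\tau I)^{-1}$, and write $\mathbf g=(g(X_i))_i$.

Let $g_0\in\sigma\tau^{-1/2}\mathcal B_p(\mathbf m)$, and let $h$ be the window associated with $\nu$. By (5) and Lemma 2,

$$\|(I-H)\mathbf g_0\|^2\le\langle(I-H)\mathbf g_0,\mathbf g_0\rangle\le\tau\left(\|g_0h\|^2_{\mathcal H_{18\mathbf m}}+\int|g_0|^2(1-h)^2d\nu\right)\le C\sigma^2D(S,\nu).$$

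By Lemma 1, $\mathrm{Tr}H^2\le\mathrm{Tr}H=D(S_{18},\nu)\le CD(S,\nu)$. Thus

$$\|(I-H)\mathbf g\|^2+\sigma^2\mathrm{Tr}H^2\le2\|\mathbf g-\mathbf g_0\|^2+C\sigma^2D(S,\nu).\tag{12}$$

This proves the bound for a fixed design, for any $\tau>0$.

For a random design, we use exchangeability as in Mourtada and Rosasco (2022). Form $H$ and $\nu$ with $n+1$ observations. Since $\mathbf K_{ii}=1$, concavity gives $H_{ii}\le1/(1+\tau)\le1/2$.

Let $\widehat g^{(i)}$ be the estimator computed without observation $i$. It is also the minimizer for the full sample when $W_i$ is replaced by $\widehat g^{(i)}(X_i)$. Hence

$$(1-H_{ii})\big(\widehat g^{(i)}(X_i)-g(X_i)\big)=((H-I)\mathbf g)_i+\sum_{j\ne i}H_{ij}(W_j-g(X_j)).$$

Take squared moduli and expectations, and average over $i$. Using (12) and the concavity noted after (6), we obtain

$$\mathbb E\|\widehat g_\tau-g\|_\mu^2\le8\|g-g_0\|_\mu^2+\frac{C\sigma^2}{n+1}D_{\mathbf m}((n+1)/\tau).$$

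Since $D_{\mathbf m}(t)/t$ is nonincreasing, Proposition 1 follows.

For Proposition 2, apply Proposition 1 at each frequency where $a(u)>0$, with $\sigma=a(0)/b(u)$ and $\tau=\tau(u)\ge1$. Then $\sigma\tau^{-1/2}=a(u)$, $\sigma\le L/b(u)$ and $n/\tau\le na^2(u)b^2(u)$. Where $a(u)=0$, both the estimator and $T^*$ vanish. Integrate in $u$ and use Plancherel's formula. □

**8.5. Proofs of Theorems 1 and 2.** The upper bounds have just been proved. The lower bounds rely on the following family.

**Lemma 3.** *There are entire functions $(\varphi_k)_{k\ge1}$, real on $\mathbb R^d$, such that $\sum_k|\varphi_k(x+iv)|\le e^{|v|_p^p}$ and, for every $\mu$ and $t$,*

$$\lim_{N\to\infty}\mathrm{Tr}[t\mathbf G_N(I+t\mathbf G_N)^{-1}]\ge cD_{\mathbf m}(t).$$

*Here $\mathbf G_N$ is the Gram matrix of $\varphi_1,\dots,\varphi_N$ in $\mathbb L^2(\mu)$.*

*Proof.* Let first $d=1$, and put $\varphi(x)=(\sin x/x)^2$. Its Fourier transform is supported by $[-2,2]$ and bounded from below on $[-1,1]$. Also, $|\varphi(x+iv)|\le Ce^{2|v|}/(1+x^2)$. Consider the functions

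$$\sqrt{S(k)}\,\varphi(x-l)\cos(kx),\qquad\sqrt{S(k)}\,\varphi(x-l)\sin(kx),\qquad k,l\in\mathbb Z.$$

By Young's inequality, the sum of their moduli at $x+iv$ is at most $C_0e^{|C_0v|^p}$. The sampling theorem gives

$$\sum_l\varphi(x-l)\varphi(x'-l)=\int\varphi(x-w)\varphi(x'-w)dw.$$

Hence the sum of the products of their values at $x$ and $x'$ is a stationary kernel. Its spectral density is proportional to $\sum_kS(k)|\varphi^*(\xi-k)|^2$. This is at least $cS(\xi)$, as one sees by rounding $\xi$ towards zero.

Replace $x$ by $x/C_0$, divide the functions by $C_0$, and take tensor products when $d>1$. The resulting family has the required growth, and its spectral density satisfies $\Sigma\ge cS_{1/C_0}$. The operators $\sum_{k\le N}\varphi_k\otimes\varphi_k$ on $\mathbb L^2(\mu)$ have the same nonzero eigenvalues as $\mathbf G_N$, and they increase to $\mathsf T_\Sigma$ in trace norm. The limit in the lemma is thus $D(\Sigma,t\mu)$. We conclude by (4) and Lemma 1. □

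*Regression.* For $\theta\in[-1,1]^N$, the function $g_\theta=\sum_k\theta_k\varphi_k$ belongs to $\mathcal B_p(\mathbf m)$. The Fisher information is $n\mathbf G_N/\sigma^2$. Projecting an estimator on the span of $\varphi_1,\dots,\varphi_N$ does not increase its loss, which then equals ${}^t(\widehat\theta-\theta)\mathbf G_N(\widehat\theta-\theta)$. By Lemma 4 of the Appendix, the maximal risk is at least

$$\mathrm{Tr}[\mathbf G_N(n\mathbf G_N/\sigma^2+10I)^{-1}].$$

Lemma 3 completes the proof of Theorem 1.

*Conditional density.* As in Fan (1991), we perturb a density with heavy tails. Let $\pi_0$ be the density with Fourier transform $(1-|u|)_+^2$. It is proportional to $(y-\sin y)/y^3$, and so has the order of $(1+y^2)^{-1}$.

Let $\chi\ne0$ be a real even Schwartz function such that $0\le\chi^*\le1$ and $\chi^*$ is supported by $[-1/2,1/2]$. For $l\ge2$, put

$$\chi_l(y)=\chi(y)\cos(ly),\qquad a_l=a(l+1),\qquad b_l=b(l-2).$$

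The Fourier transforms of $\pi_0$ and of the $\chi_l$ have nonoverlapping supports. In particular, the $\chi_l$ are orthogonal, with equal norms and zero integrals. For $\theta_l\in[-1,1]^N$, define

$$\pi_\theta(x,y)=\pi_0(y)+c_0\sum_{l=2}^Na_l\,g_{\theta_l}(x)\chi_l(y).$$

Since $\sum_la_l\le L$, we can choose $c_0=c_0(L)\le1$ such that $|\pi_\theta-\pi_0|\le\pi_0/2$. By **A2** and the support property, $\pi_\theta\in\Pi(\mathbf m,a)$. In the rest of this proof, constants may also depend on $L$, $\mathfrak c$ and the law $P_\varepsilon$ of the noise.

The conditional density of $Z$ is at least $\pi_0\star P_\varepsilon(z)/2\ge c/(1+z^2)$. The Fisher information in a direction $(w_l)$ is therefore at most

$$Cn\iint(1+z^2)\Big(\sum_la_lg_{w_l}(x)\,\chi_l\star P_\varepsilon(z)\Big)^2dz\,\mu(dx).$$

By Plancherel's formula, the support property and **A3**(1), this is at most

$$Cn\sum_la_l^2\|g_{w_l}\|_\mu^2\int\big(|\chi_l^*f_\varepsilon^*|^2+|(\chi_l^*f_\varepsilon^*)'|^2\big)du\le Cn\sum_la_l^2b_l^2\ {}^tw_l\mathbf G_Nw_l.$$

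The loss is also a block diagonal quadratic form, with blocks $ca_l^2\mathbf G_N$. After projection of the estimator, Lemma 4 gives

$$\mathcal R_n\ge c\sum_{l=2}^Na_l^2\,\mathrm{Tr}[\mathbf G_N(I+na_l^2b_l^2\mathbf G_N)^{-1}].$$

Let $N\to\infty$, and write $F_t(\alpha,\beta)=\alpha^2/(1+t\alpha^2\beta^2)$. Lemma 3 yields

$$\mathcal R_n\ge c\sum_{l\ge2}\frac{D_{\mathbf m}(na_l^2b_l^2)}{nb_l^2}=c\sum_j\lambda_j\sum_{l\ge2}F_{n\lambda_j}(a_l,b_l).$$

It remains to compare the inner sum with $r$. The function $F_t$ is nondecreasing in $\alpha$ and nonincreasing in $\beta$. Multiplying either argument by $\kappa\ge1$ changes it by a factor at most $\kappa^2$. Monotonicity gives

$$r(t)\le2\sum_{k\ge0}F_t(a(k),b(k+1)).$$

If **A3**(2) holds for $a$, the $k$-th term is at most $CF_t(a_{k+3},b_{k+3})$. If it holds for $b$, that term is at most $CF_t(a_{k-1},b_{k-1})$ when $k\ge3$. When $k\le2$, it is at most $CF_t(a_2,b_2)$, because $a(0)\le La(3)$. In both cases $r(t)\le C\sum_{l\ge2}F_t(a_l,b_l)$, which proves Theorem 2. □

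**8.6. Proof of Theorem 3.** Let $\nu=t\mu$.

*Upper bound on $D$.* Apply (6) with $S_{1/4}$ in place of $S$. For this density, (7) gives $|f_\phi(x+iv)|\le Ce^{|v|^p}\|\phi\|$. Let $I-R$ be the orthogonal projection on the set of $\phi$ such that $f_\phi$ vanishes on $A$, with multiplicities. Then $R$ has rank at most $|A|$, and Jensen's formula gives $\|(I-R)e_x\|\le C\psi_A(x)$. By Lemma 1,

$$D\le CD(S_{1/4},\nu)\le C\left(|A|+\int\psi_A^2d\nu\right).$$

*Lower bound on $D$.* We construct a suitable family $A$ in four steps.

**Step 1: a trace bound in the complex plane.** There is a measure $\mathfrak m$ on $\mathbb R_+$ such that, for all $\rho>0$ and $\xi\in\mathbb R$,

$$\mathfrak m([0,\rho])\ge c\rho^{p-1},\qquad\int\frac{S(\xi)e^{2v\xi}}{M(v)}\mathfrak m(dv)\le C.\tag{13}$$

For $p=1$, take the unit mass at zero. For $p>1$, put mass $\delta_k$ at $v_k=q\eta_k^{q-1}/2$, for $k\ge0$. If $v_k\le\rho<v_{k+1}$, then $\mathfrak m([0,\rho])=\eta_{k+1}\ge c\rho^{p-1}$. The probability density $S(\xi)e^{2v_k\xi}/M(v_k)$ is proportional to $e^{-G_2(\xi,\eta_k)}$, and the integral of this function is at least $c\delta_k$ by (8). The integral in (13) is therefore at most $C\sum_ke^{-c(\iota(\xi)-k)^2}\le C$.

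By (10), (13) and the symmetry of $S$,

$$\iint\frac{\langle Be_{x+iv},e_{x+iv}\rangle}{M(v)}\,dx\,\mathfrak m(dv)\le CD.$$

Put $\Gamma(z)=\langle(I-B)e_z,e_z\rangle$ and $\Omega=\{z\in\mathbb C:\Gamma(z)<1/2\}$. Since $M\ge1$, the integrand is at least $1/2$ on $\Omega$. Hence

$$(dx\otimes\mathfrak m)(\Omega)\le CD.\tag{14}$$

**Step 2: a covering.** Let $E=\{x\in\mathbb R:\Gamma(x)<1/4\}$, and put $\rho(x)=\mathrm{dist}(x,\mathbb C\setminus\Omega)$ for $x\in E$. We have

$$|\Gamma(z)^{1/2}-\Gamma(x)^{1/2}|\le\|e_{z-x}-e_0\|,$$

so $\rho(x)\ge\rho_0$ for some $\rho_0(p)>0$. By (13), a disc with real centre and radius $\rho$ has $(dx\otimes\mathfrak m)$-measure at least $c\rho^p$. By (14), the radii $\rho(x)$ are thus bounded.

Vitali's covering lemma provides disjoint open discs with centres $x_i\in E$ and radii $\rho_i=\rho(x_i)$, such that the intervals $I_i=[x_i-5\rho_i,x_i+5\rho_i]$ cover $E$. By (14),

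$$\sum_i\rho_i^p\le CD.\tag{15}$$

In particular, there are at most $CD$ discs.

**Step 3: the nodes.** Choose $z_i$ such that $|z_i-x_i|=\rho_i$ and $\Gamma(z_i)\ge1/2$. Let $F_i=f_\phi$ with $\phi=(I-B)e_{z_i}/\Gamma(z_i)^{1/2}$. Since $I-B=(I+J^\dagger J)^{-1}$,

$$|F_i(z_i)|^2\ge\tfrac12,\qquad\|\phi\|^2+\int|F_i|^2d\nu=1.$$

By (7) and $\rho_i\ge\rho_0$, we have $|F_i|\le e^{C\rho_i^p}$ on the disc with centre $z_i$ and radius $24\rho_i$. By Jensen's formula, $F_i$ has at most $C\rho_i^p$ zeros $w_k$ in the concentric open disc $U$ of radius $12\rho_i$.

Let $\mathfrak b$ be the Blaschke product of $U$ with these zeros. By the maximum principle, $C\rho_i^p-\log|F_i/\mathfrak b|$ is a nonnegative harmonic function on $U$. Its value at $z_i$ is at most $C\rho_i^p+\log2$. Since $I_i$ lies within distance $6\rho_i$ of $z_i$, Harnack's inequality gives $|F_i/\mathfrak b|\ge e^{-C_2\rho_i^p}$ on $I_i$. Each Blaschke factor has modulus at least $|x-w_k|/(24\rho_i)$ there. Therefore

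$$|F_i(x)|\ge e^{-C_2\rho_i^p}\prod_k\frac{|x-\mathrm{Re}\,w_k|}{24\rho_i},\qquad x\in I_i.$$

Let $A_i$ consist of the points $\mathrm{Re}\,w_k$, together with $N_i=\lceil(24^p+C_2)\rho_i^p\rceil$ copies of $x_i$. Then $|A_i|\le C\rho_i^p$. Taking $\rho=24\rho_i$ in the definition of $\psi_{A_i}$, we find

$$\psi_{A_i}(x)\le e^{(24\rho_i)^p}\left(\frac5{24}\right)^{N_i}\prod_k\frac{|x-\mathrm{Re}\,w_k|}{24\rho_i}\le|F_i(x)|,\qquad x\in I_i.$$

**Step 4: conclusion.** Let $A$ be the union of the $A_i$, with multiplicities. By (15), $|A|\le CD$. Since $\psi_A\le\psi_{A_i}$,

$$\int_E\psi_A^2d\nu\le\sum_i\int|F_i|^2d\nu\le CD.$$

On $\mathbb R\setminus E$, we have $\psi_A^2\le1\le4\Gamma=4(1-h)$. By (9), the integral over this set is at most $4D$. □

**8.7. Proof of Corollary 1.** Put $w=\log t$ and $\ell=(2w)^{1/\beta}$. Then $t\mu(|x|>\ell)=O(1)$.

For the upper bound, take $\rho=w^{1/p}$. If $\beta\le p$, place regularly spaced nodes on $[-2\ell,2\ell]$, with $Cw^{1/q}$ nodes per unit length. Each $x\in[-\ell,\ell]$ then has at least $2w$ nodes within distance $\rho/e$. If $\beta>p$, place $\lceil Cw/\log w\rceil$ nodes at zero, and note that $\ell/\rho$ decays like a power of $w$. In both cases, $\psi_A\le e^{-w}$ on $[-\ell,\ell]$, and Theorem 3 applies.

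For the lower bound, let $A$ attain the infimum of Theorem 3 within a factor two. By the upper bound, $t\int\psi_A^2d\mu$ is at most polynomial in $w$. Put $\ell'=(w/2)^{1/\beta}$. The density of $t\mu$ is at least $ce^{w/2}$ on $[-\ell',\ell']$. Hence $\psi_A\le e^{-w/5}$ on this interval, except on a set of length $o(1)$.

Let $N_x(\rho)$ be the number of nodes within distance $\rho$ of $x$. By the Hardy–Littlewood weak type inequality, one of the remaining points satisfies $N_x(\rho)\le C|A|\rho/\ell'$ for all $\rho$. At this point, for some $\rho>0$,

$$\frac w6+\rho^p\le\int_0^\rho\frac{N_x(y)}y\,dy\le C|A|\min\left\{\frac\rho{\ell'},\ 1+\log_+\rho\right\}.$$

The first bound and Young's inequality give $|A|\ge c\ell'w^{1/q}$. The second gives $|A|\ge cw/\log w$. □

**8.8. Proofs of Proposition 3 and Corollary 2.** Let $\nu=t\mu$. The window satisfies $|h(x)-h(x')|\le2\|e_x-e_{x'}\|\le C|x-x'|_2$. If $h\le1/2$ on a box $Q$, then $\nu(Q)\le2\int_Q(1-h)d\nu$. Otherwise $\int_Qh\,dx\ge c$. Summing over $Q$, and using (9) and (11) with $v=0$, proves the lower bound.

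For the upper bound, let $R_Q=\int_Q\langle\cdot,e_x\rangle e_x\,d\nu$. Since $J^\dagger J=\sum_QR_Q$,

$$D=\sum_Q\mathrm{Tr}[R_Q(I+J^\dagger J)^{-1}]\le\sum_QD(S,\nu|_Q).$$

Each term is at most $\nu(Q)$. In (6), let $I-R$ project on the functions whose Taylor coefficients at the centre of $Q$ vanish for all indices in $\{0,\dots,k-1\}^d$. Cauchy's inequalities on the unit polydisc give

$$D(S,\nu|_Q)\le k^d+C4^{-k}\nu(Q).$$

The choice $k=\lceil\log(2+\nu(Q))\rceil$ proves Proposition 3.

For Corollary 2, insert these bounds in (3), and put $t=n\mu(Q)$. The contribution of $Q$ lies between constant multiples of

$$\frac1n\int b^{-2}\min\{ta^2b^2,1\}\,du\quad\text{and}\quad\frac1n\int b^{-2}\min\{ta^2b^2,(ta^2b^2)^{(1-\vartheta)/2}\}\,du.$$

Split the integrals at $1+|u|=(1\vee t)^{1/(2s+2\alpha+1)}$. Both expressions have the order of $n^{-1}t(1+t)^{-\vartheta}$. □

**8.9. Proof of Theorem 4.** Projection on a disc is a contraction, and it fixes $T^*(x,u)$ for $T\in\mathcal S(\mathbf m,a)$. Hence $\bar\pi_{\mathbf m,a}$ satisfies the bound of Proposition 2, up to a numerical factor.

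Condition on the first half of the sample. Fix a candidate $T'$ with envelope $a'$. For another candidate $T$ with envelope $a$, put $b_*=b(\ell_a\vee\ell_{a'})$. The difference $\gamma_n(T')-\gamma_n(T)$ has expectation $\|T'-\pi\|_\mu^2-\|T-\pi\|_\mu^2$. Denote its centred version by $\Delta_T$.

The summands are bounded by $CL^2/b_*$. Since the conditional density of $Z$ is at most $L$, Plancherel's formula bounds their variance by $CL^2b_*^{-2}\|T-T'\|_\mu^2$. Bernstein's inequality gives, for a numerical constant $C_3$ and all $y>0$,

$$\mathbb P\left(\Delta_T>\frac14\|T-T'\|_\mu^2+\frac{C_3L^2y}{nb_*^2}\right)\le e^{-y}.$$

Take $K_0=2C_3$. Integrating this bound and summing over the candidates, we get

$$\mathbb E\max_T\Big(\Delta_T-\tfrac14\|T-T'\|_\mu^2-\mathrm{pen}(a)-\mathrm{pen}(a')\Big)_+\le\frac{C_3L^2}n.$$

The definition of $\widetilde\pi$ and the inequality $\|T-T'\|_\mu^2\le2\|T-\pi\|_\mu^2+2\|T'-\pi\|_\mu^2$ now yield

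$$\mathbb E\|\widetilde\pi-\pi\|_\mu^2\le3\,\mathbb E\|T'-\pi\|_\mu^2+4\,\mathrm{pen}(a')+\frac{2C_3L^2}n.$$

The last term is at most $2\,\mathrm{pen}(a')$, and $T'$ is arbitrary. □

## Appendix

**Lemma 4** (van Trees inequality; Van Trees, 1968; Gill and Levit, 1995). *Consider a model indexed by $\theta\in[-1,1]^N$, with positive densities that are $C^1$ in $\theta$, centred scores, and Fisher information matrix at most $\bar I$. Under the prior density $\prod_k\cos^2(\pi\theta_k/2)$, every square integrable estimator satisfies, in the order of symmetric matrices,*

$$\mathbb E\big[(\widehat\theta-\theta)\,{}^t(\widehat\theta-\theta)\big]\ge(\bar I+10I)^{-1}.$$

The number 10 bounds the Fisher information of each factor of the prior. The regularity conditions hold in Section 8.5. The first model there is Gaussian. In the second, the density of one observation is affine in $\theta$ and within fixed multiples of its value at $\theta=0$.

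**Lemma 5** (Stein and Weiss, 1971, Chapter III, Theorem 2.3). *Let $F$ be entire on $\mathbb C^d$, and suppose that $v\mapsto\int|F(x+iv)|^2dx$ is locally bounded. Then $F(z)=\int e^{iz\cdot\xi}\check F(\xi)d\xi$ for a function $\check F$ such that, for all $v$,*

$$\int|F(x+iv)|^2dx=(2\pi)^d\int|\check F(\xi)|^2e^{-2v\cdot\xi}d\xi.$$
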